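# Infinite Kernel Learning: A Counterexample and Short Proofs of Corrected Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Liao, Lin, Yue and Wang (2017) state a generalization bound of order $\log(n)/n$ for kernel classes with Lipschitz losses, based on the principal eigenvalue proportion (PEP). We show that this theorem is false as stated. For the hinge loss, one fixed Mercer kernel and one fixed distribution, it fails on every large sample, whatever its constants. We then prove a corrected bound for bounded Lipschitz losses and any bounded kernel fixed in advance. The eigenvalue tail enters through a square root, which is unavoidable, and the remainder acquires a logarithm. The proof is short and uses no Talagrand inequality, peeling or fixed point. A second short argument shows that the original inequality does hold for sufficiently smooth kernel families on bounded Euclidean domains, once the number of principal eigenvalues exceeds a threshold independent of $n$.

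## Introduction

Learning a kernel by minimizing a generalization bound requires a complexity measure that can be computed and that controls the risk. Liu et al. (2017) proposed the PEP, the share of the trace carried by the $t$ largest eigenvalues. Their main theorem bounds the risk by $\frac{k}{k-1}$ times the empirical risk plus $O(k/n)$, for every $k>1$. The remainder involves the average PEP of the basic kernels.

This paper set out to simplify the proof of that theorem. **No proof at full strength exists, because the statement is false.** We prove the following instead, always for bounded Lipschitz losses and bounded kernels.

1. The stated bound fails for a single kernel. For general mixtures, the average PEP is also the wrong quantity (Proposition 1 and Examples 1–3).
2. For a kernel fixed in advance, a corrected bound holds with a term of order $\sqrt{(1-\mathrm{PEP})/n}$ and a remainder of order $k(t\log n+\log\frac1\delta)/n$ (Theorem 1). It has a version for finite mixtures (Corollary 1) and, when $t\le n/4$, an empirical version (Theorem 2).
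3. If the sup-norm entropy of the class is integrable, the $O(k/n)$ remainder is valid (Theorem 3). For smooth families on bounded Euclidean domains and large $t$, this gives the original inequality with its original constants (Corollary 2).

## Related Work

**Measures of Generalization Error.** Splitting a kernel class into principal and tail directions is standard in local Rademacher analysis (Mendelson 2003; Bartlett, Bousquet, and Mendelson 2005). For nonnegative losses, Bousquet (2002) obtained bounds that improve with small empirical risk, including bounds for kernels with rapidly decaying spectra. That approach uses Talagrand-type concentration, peeling and a fixed point. We do not claim that Theorem 1 is beyond its reach; what we offer is a direct proof.

Srebro, Sridharan, and Tewari (2010) showed that a non-smooth Lipschitz loss can force the rate $1/\sqrt n$ even when zero risk is attainable. Their example uses the absolute loss in dimension $2n$. Our counterexample adapts their idea of unobserved coordinates to the hinge loss and a fixed kernel.

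**Sources of the Proof Techniques.** Symmetrization with a negative drift appears in Liang, Rakhlin, and Sridharan (2015) and Zhivotovskiy and Hanneke (2016). Kanade, Rebeschini, and Vaškevičius (2022) control exponential moments of such processes by an exponential Efron–Stein inequality. Opper and Haussler (1999) bound an exponential moment by partitioning the class. Grünwald and Mehta (2017) then bound each cell by its Rademacher complexity, using Talagrand's inequality. We follow this plan, with Lemma 1 in place of that inequality.

Lemma 1 is an analogue of the Wills functional bound (McMullen 1991; Vitale 1996). Its proof uses the random-playout potential of online learning (Cesa-Bianchi et al. 1997; Rakhlin, Shamir, and Sridharan 2012). Theorem 3 uses chaining with brackets (Ossiander 1987). An entropy integral of the same kind controls online realizable regression in Doron-Arad, Mehalel, and Mossel (2026).

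**Infinite Kernel Learning.** Continuous mixtures of kernels were studied by Micchelli and Pontil (2005). Cortes, Kloft, and Mohri (2013) used eigenvalue tails to learn finite mixtures. The proceedings text of Liu et al. (2017) contains no proofs, so our counterexample addresses their statements directly. We know of no earlier correction.

## Notations and Preliminaries

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be drawn i.i.d. from $P$. Write $Pg$ and $P_ng$ for the true and empirical means of a function $g$. For a predictor $f$, put
$$\ell_f(z)=\ell(f(x),y),\qquad R(f)=P\ell_f,\qquad \hat R(f)=P_n\ell_f .$$

A kernel is $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ is a measurable map into a separable Hilbert space and $K(x,x)\le\kappa$. Its hypothesis class is
$$\mathcal H_K=\{\langle w,\Phi(\cdot)\rangle:\|w\|\le\Delta\}.$$
Given basic kernels $K_\theta$, indexed by a compact set $\Omega$ and obeying the same bound $\kappa$, and a probability measure $p$ on $\Omega$, we write $K_p=\int K_\theta\,dp(\theta)$.

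The loss is $L$-Lipschitz in its first argument and takes values in $[0,M]$ on the range of the predictions. By clipping that argument, we may assume both properties on all of $\mathbb R$. Throughout, $\delta\in(0,1)$, $t\ge1$ is an integer, and the $\sigma_i$ are independent uniform signs. All classes below are separable, so suprema and infima can be taken over countable subsets.

## Generalization Bounds

### Principal Eigenvalue Proportion (PEP)

**Definition 1** (Liu et al. 2017). Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$ with respect to the law of $x$. The PEP is
$$\beta(K,t)=\sum_{j\le t}\lambda_j\Big/\sum_j\lambda_j .$$
The empirical PEP $\hat\beta(K,t)$ is the same ratio for the matrix $\mathbf K=[K(x_i,x_j)/n]$. A ratio $0/0$ is read as $1$.

We also use the tail $\tau_t(K)=\sum_{j>t}\lambda_j$. The variational description of principal components gives
$$\tau_t(K)=\min_{\dim V\le t}\mathbb E\,\mathrm{dist}(\Phi(x),V)^2\le\kappa\,(1-\beta(K,t)).\tag{1}$$

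**Claim** (Theorem 1 of Liu et al. 2017). *With probability at least $1-\delta$, for all $k>1$ and $f\in\mathcal H_{K_p}$,*
$$R(f)\le\frac{k}{k-1}\hat R(f)+c_1\frac{k\int(1-\beta(K_\theta,t))\,dp(\theta)}{n}+c_2\frac kn,\tag{2}$$
*where $c_1=20\Delta^2L^2\kappa$ and $c_2=(4+11M)\log\frac1\delta+20L^2t$.*

We refute the weakest reading of this claim, in which $p$ is fixed before the sample is drawn.

### Counterexamples

Let $x$ be uniform on $[0,1]$, let $y=1$, let $\Delta=\sqrt2$, and use the hinge loss. For $h\ge1$ and $1\le j\le2^h$, let $\Lambda_{h,j}$ be the tent function of height one on $[(j-1)2^{-h},j2^{-h}]$. Given $s_h\in[0,1]$ with $\sum_h s_h^2<\infty$, define
$$K(x,x')=1+\sum_{h\ge1}s_h^2\sum_{j=1}^{2^h}\Lambda_{h,j}(x)\Lambda_{h,j}(x').$$
The series converges uniformly, so $K$ is a continuous Mercer kernel with $K(x,x)\le1+\sum_hs_h^2$.

**Proposition 1.** *Let $h=\lceil\log_2(2n)\rceil$. For every sample of size $n$ there is an $f\in\mathcal H_K$ with*
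$$\hat R(f)=0\qquad\text{and}\qquad R(f)\ge\frac{s_h}{8\sqrt n}.$$

*Proof.* Use the feature map with coordinates $1$ and $s_h\Lambda_{h,j}$. At the chosen level $h$, each sample point makes at most one tent nonzero. So the set $J$ of tents vanishing on the whole sample has $|J|\ge2^h-n\ge2^{h-1}$. Put
$$f=1-2^{-h/2}s_h\sum_{j\in J}\Lambda_{h,j}.$$
Its weight vector has squared norm $1+2^{-h}|J|\le2$. Its hinge loss is $1-f$, which vanishes on the sample. Each tent has integral $2^{-h-1}$, and $2^h<4n$, so
$$R(f)=2^{-h/2}s_h\,|J|\,2^{-h-1}\ge\tfrac14\,2^{-h/2}s_h\ge\frac{s_h}{8\sqrt n}.\qquad\square$$

The same $f$ works for the hinge loss truncated at $1$, and for the $\epsilon$-insensitive loss with $y=1+\epsilon$.

**Example 1 (the Claim is false).** Take $s_h=1/h$ for all $h$, and let $K$ be the only basic kernel. We may take $\kappa=3$, $L=1$ and $M=1+\sqrt6$, and neither $K$ nor $P$ depends on $n$. Every sample admits an $f$ with
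$$\hat R(f)=0,\qquad R(f)\ge\frac1{8\sqrt n\,\log_2(4n)}.$$
With $k=2$, inequality (2) would give $R(f)\le2(c_1+c_2)/n$. So (2) fails with probability one for all large $n$, whatever the constants $c_1,c_2$. The choice $k=\log n$ fails in the same way. The example also refutes Theorem 2 and Corollaries 1 and 2 of Liu et al., whose remainders are all $O(1/n)$ at $k=2$.

**Example 2 (a square root is needed).** Fix $s\in(0,1]$. Take $s_h=s$ at the level $h=\lceil\log_2(2n)\rceil$, and zero at all other levels. Taking $V$ in (1) to be the constant coordinate gives $\tau_t(K)\le s^2/3$. Yet some $f$ with $\hat R(f)=0$ has $R(f)\ge s/(8\sqrt n)$.

**Example 3 (averaging the PEP fails).** With the same $h$ and $\theta\in[0,1]$, let
$$\psi_\theta=1+\sqrt2\sum_{j=1}^{2^h}\cos(2\pi j\theta)\Lambda_{h,j},\qquad K_\theta(x,x')=\psi_\theta(x)\psi_\theta(x').$$
These kernels are smooth in $\theta$, bounded by $6$, and of rank one. Hence $\int(1-\beta(K_\theta,t))\,d\theta=0$. By orthogonality of the cosines, their uniform mixture is the kernel of Example 2 with $s=1$, for which $R(f)\ge1/(8\sqrt n)$. So putting a square root on the average PEP term does not repair (2).

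### Generalization Bounds with PEP

The corrected bound uses the spectrum of the mixed kernel itself.

**Theorem 1.** *Let $K$ be fixed before the sample is drawn, for instance $K=K_p$. With probability at least $1-\delta$, for all $k>1$ and $f\in\mathcal H_K$,*
$$R(f)\le\frac k{k-1}\hat R(f)+6L\Delta\sqrt{\frac{\tau_t(K)}n}+c(t,\delta)\frac kn,$$
*where*
$$c(t,\delta)=M\Big(10+8t\log\Big(1+\frac{2L\Delta\sqrt{\kappa n}}M\Big)+8\log\frac n\delta\Big).$$
*By (1), $\tau_t(K)$ may be replaced by $\kappa(1-\beta(K,t))$.*

In Example 2, with $s$ fixed and $k=2$, the theorem gives $R(f)\le5s/\sqrt n+O(\log(n)/n)$. The middle term is therefore attained up to an absolute constant. We do not claim that $c(t,\delta)$ is optimal.

The proof rests on one lemma.

**Lemma 1.** *Let $U\subset\mathbb R^n$ be bounded and nonempty, let $C>0$, and let $\xi_1,\dots,\xi_n$ be independent. Suppose that $\varphi_i(v,\xi)$ is $C$-Lipschitz in $v\in\mathbb R$, and that $\mathbb E\,e^{\varphi_i(v,\xi_i)}\le1$ for every $v$. Then*
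$$\mathbb E\exp\Big(\sup_{u\in U}\sum_i\varphi_i(u_i,\xi_i)\Big)\le\exp\Big(C\,\mathbb E_\sigma\sup_{u\in U}\sum_i\sigma_iu_i\Big).$$

*Proof.* Fix $i$ and a bounded function $A$ on $U$. Put
$$T_\pm=\sup_u\,(A(u)\pm Cu_i),\qquad T=\frac{T_++T_-}2,\qquad v=\frac{T_+-T_-}{2C}.$$
Then $A(u)\pm C(u_i-v)\le T$ for both signs, that is, $A(u)+C|u_i-v|\le T$. The Lipschitz property gives
$$\sup_u\big(A(u)+\varphi_i(u_i,\xi_i)\big)\le T+\varphi_i(v,\xi_i).\tag{3}$$
Now define
$$Y_i=\mathbb E_\sigma\sup_u\Big(\sum_{j\le i}\varphi_j(u_j,\xi_j)+C\sum_{j>i}\sigma_ju_j\Big),$$
and apply (3) with $A(u)$ equal to the sum of the terms with $j\ne i$. Then $\mathbb E_\sigma T=Y_{i-1}$, and $v$ does not depend on $\xi_i$. Thus $Y_i-Y_{i-1}\le\mathbb E_\sigma\varphi_i(v,\xi_i)$, and Jensen's inequality gives $\mathbb E_{\xi_i}e^{Y_i-Y_{i-1}}\le1$. Hence $\mathbb Ee^{Y_n}\le e^{Y_0}$, which is the assertion. $\square$

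*Proof of Theorem 1.* First let $k\ge2$ be an integer. Write $\tau=\tau_t(K)$ and
$$\rho=\frac k{k-1}\le2,\qquad\lambda=\frac1{2kM},\qquad Z=n\sup_f\big(R(f)-\rho\hat R(f)\big).$$

*Step 1: symmetrize.* Let the $\xi_i$ be independent of each other and of the sample, and uniform on $\{1,-\rho\}$. Then
$$\mathbb E\,e^{\lambda\xi_ia}\le1\qquad\text{for all }a\in[0,M].\tag{4}$$
Indeed, the left side is convex in $a$ and equals $1$ at $a=0$. At $a=M$ it is
$$\tfrac12\big(e^{1/(2k)}+e^{-1/(2k-2)}\big)\le\tfrac12\Big(\frac{2k}{2k-1}+\frac{2k-2}{2k-1}\Big)=1 .$$

For an independent copy $(z_i')$ of the sample,
$$Z\le\mathbb E'\sup_f\sum_i\big(\ell_f(z_i')-\rho\,\ell_f(z_i)\big).$$
Swapping each pair $z_i,z_i'$ with probability $\frac12$ preserves the joint law. It turns the sum into $\sum_i\xi_i\ell_f(z_i)+\sum_i\xi_i'\ell_f(z_i')$, where $\xi_i'=1-\rho-\xi_i$ has the law of $\xi_i$. Jensen's inequality and Cauchy–Schwarz therefore give
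$$\mathbb E\,e^{\lambda Z/2}\le\mathbb E\,e^{\lambda G},\qquad G=\sup_f\sum_i\xi_i\ell_f(z_i).$$

*Step 2: cover the principal directions.* Let $V$ attain the minimum in (1), and put
$$D=M+L\Delta\sqrt{n\tau},\qquad a_i=\frac{L^2\Delta^2}D\,\mathrm{dist}(\Phi(x_i),V)^2,\qquad I=\{i:a_i\le M\}.$$
Condition on the sample. Each index outside $I$ contributes at most $M$ to $G$.

By the usual volume bound, the ball of radius $\Delta$ in $V$ is covered by at most $N=(1+2\Delta/r)^t$ balls of radius $r=M/(L\sqrt{\kappa n})$. Group the weight vectors according to a ball containing their projection onto $V$.

Within a group $W$, each $w$ is the sum of a fixed center, a vector of norm at most $r$, and a vector in $V^\perp$ of norm at most $\Delta$. Since $\mathbb E\|\sum_i\sigma_iv_i\|\le(\sum_i\|v_i\|^2)^{1/2}$,
$$L\,\mathbb E_\sigma\sup_{w\in W}\sum_{i\in I}\sigma_i\langle w,\Phi(x_i)\rangle\le M+\Big(D\sum_{i\in I}a_i\Big)^{1/2}\le M+\frac D2+\frac12\sum_{i\in I}a_i .$$
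By (4), Lemma 1 applies to the coordinates in $I$, with $\varphi_i(v,\xi)=\lambda\xi\,\ell(v,y_i)$ and $C=2\lambda L$. Summing over the groups gives
$$\mathbb E_\xi\,e^{\lambda G}\le N\exp\Big(\lambda\Big(2M+D+\sum_{i=1}^n\min(a_i,M)\Big)\Big).$$

*Step 3: average over the sample.* We have $\lambda M\le1$, and $e^u\le1+2u$ on $[0,1]$. Also, the $a_i$ are independent with $\sum_i\mathbb Ea_i=L^2\Delta^2n\tau/D\le D$. Hence
$$\mathbb E\,e^{\lambda Z/2}\le Ne^{\lambda(2M+3D)}.$$
By Markov's inequality, with probability at least $1-\delta/n$,
$$Z\le6L\Delta\sqrt{n\tau}+10M+4kM\log(nN/\delta).$$
Take a union bound over $k=2,\dots,n$. For real $k\in(1,n]$, use the bound for $\lceil k\rceil$, which satisfies $\lceil k\rceil\le2k$ and gives a smaller coefficient of $\hat R(f)$. For $k>n$, the asserted bound exceeds $M$ and is trivial. $\square$

**Traditional Generalization Error Bounds.** The global Rademacher bound has a remainder of order $1/\sqrt n$ (Bartlett and Mendelson 2002). Theorem 1 improves on this when both the empirical risk and the tail are small. For a kernel of finite rank it gives $R(f)\le2\hat R(f)+O(\log(n)/n)$.

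For a finite mixture, the average PEP can be retained at the price of a larger dimension.

**Corollary 1.** *Let $K=\sum_{i=1}^md_iK_{\theta_i}$, with convex weights fixed in advance. With probability at least $1-\delta$, for all $k>1$ and $f\in\mathcal H_K$,*
$$R(f)\le\frac k{k-1}\hat R(f)+6L\Delta\sqrt{\frac{\kappa\sum_id_i(1-\beta(K_{\theta_i},t))}n}+c(mt,\delta)\frac kn .$$

*Proof.* Use the feature map $\bigoplus_i\sqrt{d_i}\,\Phi_{\theta_i}$. In (1), take $V$ to be the direct sum of the $m$ optimal subspaces. This gives $\tau_{mt}(K)\le\sum_id_i\tau_t(K_{\theta_i})$, and Theorem 1 applies. $\square$

### Generalization Bounds with Empirical PEP

The remaining results use the multiplicative Chernoff bound in the following form.

**Lemma 2.** *Let $g$ take values in $[0,b]$, and let $u>0$. With probability at least $1-e^{-u}$, for all $k>1$,*
$$Pg\le\frac k{k-1}P_ng+\frac{kbu}n .$$

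*Proof.* Convexity and $e^{-1/(k-1)}\le1-1/k$ give
$$Pe^{-g/((k-1)b)}\le1-\frac{Pg}{kb}\le e^{-Pg/(kb)}.$$
Independence and Markov's inequality prove the bound for each fixed $k$. Each failure event says that $P_ng$ lies below a deterministic threshold. These events are nested, so their union also has probability at most $e^{-u}$. $\square$

**Theorem 2.** *Let $K$ be fixed in advance and let $t\le n/4$. With probability at least $1-2\delta$, for all $k>1$ and $f\in\mathcal H_K$,*
$$R(f)\le\frac k{k-1}\hat R(f)+17L\Delta\sqrt{\frac{\kappa(1-\hat\beta(K,t))}n}+\frac{12L\Delta\sqrt{\kappa\log(n^{2t}/\delta)}}n+c(2t,\delta)\frac kn .$$

*Proof.* We use Theorem 1.1 of Guruswami and Sinop (2012). It states that for $t\le r\le n$, any $n$ vectors include $r$ whose span has the following property. The sum of squared distances of all $n$ vectors to this span is at most $\frac{r+1}{r+1-t}$ times the sum of all but the $t$ largest eigenvalues of their Gram matrix.

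For a set $J$ of $2t$ indices, let $q_J(x)$ be the squared distance from $\Phi(x)$ to $\mathrm{span}\{\Phi(x_j):j\in J\}$. Taking $r=2t$, some $J$ satisfies
$$\sum_iq_J(x_i)\le2n\kappa(1-\hat\beta(K,t)).$$
We now argue as in sample compression. For each $J$, condition on the points it indexes. Apply Lemma 2 to the other $n-2t\ge n/2$ points, with $k=2$, $b=\kappa$ and $u=\log(n^{2t}/\delta)$. With probability at least $1-\delta$, every $J$ satisfies
$$Pq_J\le\frac4n\sum_iq_J(x_i)+\frac{4\kappa u}n .$$
By (1), $\tau_{2t}(K)\le Pq_J$ for every $J$. Hence $\tau_{2t}(K)\le8\kappa(1-\hat\beta(K,t))+4\kappa u/n$. Substitute this into Theorem 1, applied with $2t$. $\square$

### Generalization Bounds for Smooth Kernels

The remainder $O(k/n)$ in (2) is correct under a stronger assumption on the class.

**Theorem 3.** *Let $\mathcal F$ be a class of measurable predictors that can be covered, for each $j\ge1$, by $N_j$ sup-norm balls of radius $2^{-j-1}M/L$. Suppose that*
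$$\mathcal E=\sum_{j\ge1}2^{-j}\log(2N_j)<\infty .$$
*With probability at least $1-\delta$, for all $k>1$ and $f\in\mathcal F$,*
$$R(f)\le\frac k{k-1}\hat R(f)+M\Big(4\mathcal E+2\log\frac1\delta\Big)\frac kn .$$

*Proof.* Assign each $f$ to one ball of each cover. The first $j$ assignments partition $\mathcal F$ into at most $N_1\cdots N_j$ cells. Let $g_0=0$, and let $g_j$ be the pointwise infimum of the losses in the level-$j$ cell of $f$. The partitions are nested, and
$$g_j\le g_{j+1}\le\ell_f\le g_j+2^{-j}M\qquad(j\ge0).$$
So $\ell_f=\sum_{j\ge1}(g_j-g_{j-1})$. The $j$-th term takes values in $[0,2^{1-j}M]$ and is determined by the level-$j$ cell.

Apply Lemma 2 to every possible $j$-th term, with $u_j=\log\frac1\delta+\sum_{i\le j}\log(2N_i)$. The total failure probability is at most $\sum_j2^{-j}\delta=\delta$. Add the resulting inequalities over $j$, and use $\sum_j2^{1-j}u_j=4\mathcal E+2\log\frac1\delta$. $\square$

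**Corollary 2.** *Let the inputs lie in a cube in $\mathbb R^d$, and let the $K_\theta$ be kernels on $\mathbb R^d$. Suppose that the derivatives $\partial_x^\alpha\partial_{x'}^{\alpha'}K_\theta(x,x')$, for $|\alpha|,|\alpha'|\le d+1$, exist and are continuous in $(\theta,x,x')$. Then $\mathcal F=\bigcup_p\mathcal H_{K_p}$ has $\mathcal E<\infty$. For every $t\ge M\mathcal E/(5L^2)$, inequality (2) holds with probability at least $1-\delta$, simultaneously for all $p$, $k>1$ and $f\in\mathcal H_{K_p}$.*

*Proof.* Since $\Omega$ is compact, we may differentiate $K_p$ under the integral, and its derivatives on the cube are bounded uniformly in $p$. Every $f\in\mathcal H_{K_p}$ is $d+1$ times continuously differentiable, with
$$|\partial^\alpha f(x)|\le\Delta\,\big(\partial_x^\alpha\partial_{x'}^\alpha K_p(x,x')|_{x'=x}\big)^{1/2},\qquad|\alpha|\le d+1$$
(Steinwart and Christmann 2008, Corollary 4.36). So $\mathcal F$ is bounded in $C^{d+1}$ of the cube. Such a set has sup-norm entropy $O(\eta^{-d/(d+1)})$ at radius $\eta$ (Kolmogorov and Tikhomirov 1961). Hence $\mathcal E<\infty$.

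Now apply Theorem 3. We have $4M\mathcal E\le20L^2t$ and $2M\le4+11M$, and the PEP term in (2) is nonnegative. $\square$

## Kernel Learning Algorithms

The algorithms of Liu et al. (2017) choose $p$ from the data. Theorems 1 and 2 and Corollary 1 concern a fixed kernel, so they do not apply directly to the output. Corollary 2 does apply. On bounded domains, it covers Gaussian kernels with parameter in a compact interval and polynomial kernels of bounded integer degree.

That guarantee comes from smoothness rather than from the PEP, and its threshold on $t$ may be very large. Our results do not bear on the reported experiments.

## Conclusion

The PEP bound of Liu et al. (2017) is false in its stated generality. For bounded Lipschitz losses and a fixed bounded kernel, it can be corrected by placing the kernel's own eigenvalue tail under a square root and allowing a logarithm in the remainder. The corrected bound follows from symmetrization, one covering and Lemma 1. The original inequality remains true for sufficiently smooth kernel families on bounded Euclidean domains when $t$ is large enough.

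## References

Bartlett, P. L.; Bousquet, O.; and Mendelson, S. 2005. Local Rademacher complexities. *Annals of Statistics* 33(4):1497–1537.

Bartlett, P. L., and Mendelson, S. 2002. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3:463–482.

Bousquet, O. 2002. *Concentration Inequalities and Empirical Processes Theory Applied to the Analysis of Learning Algorithms*. Ph.D. thesis, École Polytechnique.

Cesa-Bianchi, N.; Freund, Y.; Haussler, D.; Helmbold, D. P.; Schapire, R. E.; and Warmuth, M. K. 1997. How to use expert advice. *Journal of the ACM* 44(3).

Cortes, C.; Kloft, M.; and Mohri, M. 2013. Learning kernels using local Rademacher complexity. In *NIPS*, 2760–2768.

Doron-Arad, I.; Mehalel, I.; and Mossel, E. 2026. Online realizable regression and applications for ReLU networks. arXiv:2602.19172.

Grünwald, P. D., and Mehta, N. A. 2017. A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. arXiv:1710.07732.

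Guruswami, V., and Sinop, A. K. 2012. Optimal column-based low-rank matrix reconstruction. In *SODA*. arXiv:1104.1732.

Kanade, V.; Rebeschini, P.; and Vaškevičius, T. 2022. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

Kolmogorov, A. N., and Tikhomirov, V. M. 1961. ε-entropy and ε-capacity of sets in functional spaces. *AMS Translations, Series 2* 17.

Liang, T.; Rakhlin, A.; and Sridharan, K. 2015. Learning with square loss: localization through offset Rademacher complexity. In *COLT*.

Liu, Y.; Liao, S.; Lin, H.; Yue, Y.; and Wang, W. 2017. Infinite kernel learning: generalization bounds and algorithms. In *AAAI*. doi:10.1609/aaai.v31i1.10771.

McMullen, P. 1991. Inequalities between intrinsic volumes. *Monatshefte für Mathematik* 111.

Mendelson, S. 2003. On the performance of kernel classes. *JMLR* 4:759–771.

Micchelli, C. A., and Pontil, M. 2005. Learning the kernel function via regularization. *JMLR* 6:1099–1125.

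Opper, M., and Haussler, D. 1999. Worst case prediction over sequences under log loss. In *The Mathematics of Information Coding, Extraction and Distribution*. Springer.

Ossiander, M. 1987. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability* 15(3).

Rakhlin, A.; Shamir, O.; and Sridharan, K. 2012. Relax and randomize: from value to algorithms. In *NIPS*.

Srebro, N.; Sridharan, K.; and Tewari, A. 2010. Optimistic rates for learning with a smooth loss. arXiv:1009.3896.

Steinwart, I., and Christmann, A. 2008. *Support Vector Machines*. Springer.

Vitale, R. A. 1996. The Wills functional and Gaussian processes. *Annals of Probability* 24(4).

Zhivotovskiy, N., and Hanneke, S. 2016. Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922.
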